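# WHEN A FIXED INNER BUDGET SUFFICES: A HALF-DIMENSION THRESHOLD FOR CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared-state single-loop methods are biased in contextual stochastic bilevel optimization (CSBO), even when each context can be queried without noise. Existing repairs allow longer inner solves as the target accuracy tightens. We ask when this growth is necessary. Suppose the lower variable has dimension $d$, and each context may receive at most $K$ exact lower gradients or Hessian–vector products. We prove that arbitrarily accurate stationary points can be found **if and only if $K>d/2$**. For $K\le d/2$, the best attainable stationarity error lies between $cK^{-1/2}\rho^{2K}$ and $CdK\rho^{2K}$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa$ is the lower condition number. The factor $\rho^{2K}$ is the square of the conjugate-gradient rate, although the lower problems need not be quadratic. The lower bound uses two explicit populations of quadratics that no $K$ adaptive calls can distinguish at all. The upper bounds use a single-loop method that never solves a lower problem. Above the threshold it needs $O(\epsilon^{-d-4})$ calls, and every single-loop method needs $\Omega(\epsilon^{-d})$.

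## 1 INTRODUCTION

Contextual stochastic bilevel optimization (Hu et al., 2023) selects one upper decision for a population of lower problems. With conditional expectations absorbed into the losses, it reads

$$
\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_\xi\big[f_\xi(x,y^\star(x;\xi))\big],\qquad y^\star(x;\xi):=\operatorname*{argmin}_{y\in\mathbb R^{d}}G_\xi(x,y). \tag{1}
$$

Each $G_\xi(x,\cdot)$ is strongly convex, while $F$ may be nonconvex.

Anonymous (2026) shows that direct transfers of single-loop bilevel methods to Equation (1) optimize an averaged surrogate. The counterexample in that paper has a scalar lower variable and no conditional noise. The proposed repair, RCSL-GA, occasionally solves the lower problem of a sampled context, and its guarantee requires inner lengths of order $\log(1/\epsilon)$.

It is tempting to conclude that any fixed amount of work per context leaves a bias, because a few queries cannot locate the minimizer of a general strongly convex function. However, Equation (1) involves only an average over minimizers, and fresh contexts are unlimited. This suggests a different question:

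*How many lower-level calls per context are needed to remove the bias, and how much bias must remain with fewer?*

We answer it for exact conditional oracles. Our contributions are as follows.

- We show that the smallest sufficient budget is exactly $\lfloor d/2\rfloor+1$. It depends on neither the accuracy nor the condition number.
- For $K\le d/2$, we construct two instances on which every method with budget $K$ has the same output law, however many contexts it draws. This forces an error of at least $cK^{-1/2}\rho^{2K}$.
- We give a random-probe single-loop method (RPSL). It attains the factor $\rho^{2K}$ below the threshold and converges above it, for general smooth strongly convex lower problems.
- We show that the complexity exponent of single-loop methods lies between $d$ and $d+4$.

The positive results describe what a fixed budget makes possible. Their cost is exponential in $d$, and we do not propose RPSL for large problems.

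## 2 RELATED WORK

**Stochastic and contextual bilevel optimization.** With one lower problem, SOBA uses one lower gradient and one Hessian–vector product per iteration (Dagréou et al., 2022). For CSBO, the methods of Hu et al. (2023), Yang et al. (2025), and Anonymous (2026) all use a maximal inner length that grows with the accuracy. Bouscary et al. (2026) avoid inner solves by assuming regular dependence on an observed context. Hu et al. (2020) prove lower bounds for abstract oracles whose bias is prescribed.

**Matrix–vector complexity.** For a single quadratic of sufficiently high dimension, $\rho^K$ is the optimal deterministic rate for the distance to the minimizer (Nemirovski & Yudin, 1983). Randomized lower bounds are due to Braverman et al. (2020), Chewi et al. (2024), and Dereziński et al. (2026). The last two are closest to ours. They relate $K$ products to polynomials of degree about $2K$, using matrices that are *approximately* indistinguishable in dimension much larger than $K$. Hallman (2021) exploits the same doubling of degree in trace estimation.

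**Change of variables and determinants.** Weighting the zeros of a random map by a Jacobian determinant is the Kac–Rice method (Azaïs & Wschebor, 2009), which Skovgaard (1990) applied to minimum contrast estimators. Gaussian representations of determinants, and their combination with polynomial approximation, come from lattice field theory (Fucito et al., 1981; Lüscher, 1994). Our hard instance uses Gårding's symmetric Cayley identity, as stated by Caracciolo et al. (2013), and an integral of Aomoto (1987).

**Relation to our work.** Approximate indistinguishability gives no bound when a method can draw unlimited contexts. We obtain exact indistinguishability, in the smallest dimension where it is possible. To our knowledge, the threshold and the attainability of $\rho^{2K}$ for nonquadratic problems are new.

## 3 FROM DIRECT TRANSFER TO FIXED BUDGETS: IRREDUCIBLE STRUCTURAL BIAS

Write $\nabla_1,\nabla_2$ for the partial gradients, $H_\xi:=\nabla^2_{22}G_\xi$, and $A_\xi:=\nabla^2_{12}G_\xi$. Matrix norms are operator norms.

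**Assumption 1.** *Fix $0<\mu<L$ and $M,R,\Delta>0$. For all $\xi,x,y$:*

*(i) $\|\nabla f_\xi\|\le M$, and $\nabla f_\xi$ is $M$-Lipschitz.*

*(ii) $\mu I\preceq H_\xi\preceq LI$, $\|A_\xi\|\le M$, and $\nabla^2G_\xi$ is $M$-Lipschitz.*

*(iii) $\|y^\star(x;\xi)\|\le R$, $F$ is finite, and $F(0)-\inf F\le\Delta$.*

Throughout, $c,C>0$ depend only on $\mu,L,M,R,\Delta$, and $C_d$ may also depend on $d$. Set

$$
\kappa:=\frac L\mu,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \zeta:=\frac{L+\mu}{L-\mu}=\frac{\rho+\rho^{-1}}2 .
$$

Implicit differentiation gives

$$
\nabla F(x)=\mathbb E_\xi\,\psi_\xi(x,y^\star(x;\xi)),\qquad \psi_\xi:=\nabla_1f_\xi-A_\xi H_\xi^{-1}\nabla_2f_\xi . \tag{2}
$$

Each factor in $\psi_\xi$ is bounded and Lipschitz, and $y^\star$ is $(M/\mu)$-Lipschitz in $x$. Hence $\psi_\xi$ and $\nabla F$ are bounded by $C$ and are $C$-Lipschitz.

### 3.1 Methods with a Fixed Budget per Context

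As in the direct-transfer protocol of Anonymous (2026), a context is seen only through evaluations of its losses. A *lower call* returns either the pair $(G_\xi,\nabla_2G_\xi)$ at a chosen point, or a product $H_\xi(x,y)u$ at a chosen point and vector.

**Definition 1 ($K$-call method).** *A $K$-call method is a randomized algorithm that draws independent contexts, never makes more than $K$ lower calls on any one context, and almost surely stops with an output $\widehat x$. Evaluations of $f_\xi$, $\nabla f_\xi$, and $A_\xi u$ are unrestricted. The method may choose its calls adaptively, store contexts, and return to them. The irreducible bias is*

$$
\mathcal B(K,d):=\inf_{K\text{-call methods}}\ \sup_{\text{instances}}\ \big(\mathbb E\|\nabla F(\widehat x)\|^2\big)^{1/2},
$$

*where the instances satisfy Assumption 1 and have lower dimension $d$ and any upper dimension.*

The budget is a hard cap. Random inner lengths with bounded mean and unbounded support do not satisfy it.

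**Theorem 1 (Half-dimension threshold).** *Let $K,d\ge1$.*

*(i) If $K>d/2$, then $\mathcal B(K,d)=0$.*

*(ii) If $K\le d/2$, then*

$$
c\,K^{-1/2}\rho^{2K}\ \le\ \mathcal B(K,d)\ \le\ C\,dK\rho^{2K}. \tag{3}
$$

*In particular, $\mathcal B(K,d)^{1/K}\to\rho^2$ as $K\to\infty$ with $d\ge2K$ and $\log d=o(K)$.*

The lower bound follows from Theorem 2, and both upper bounds follow from Theorem 5.

### 3.2 Two Indistinguishable Populations

Let $2K\le d$ and $n:=2K+1$. A context will be a matrix in

$$
\Omega:=\{X\in\mathbb R^{n\times n}:X=X^\top,\ -I\prec X\prec I\}.
$$

Split $y=(y',y'')\in\mathbb R^{2K}\times\mathbb R^{d-2K}$, put $r:=R(\zeta-1)$, and define

$$
G_X(y):=\frac{L-\mu}{4}\begin{pmatrix}y'\\ r\end{pmatrix}^{\!\top}(\zeta I+X)\begin{pmatrix}y'\\ r\end{pmatrix}+\frac\mu2\|y''\|^2 . \tag{4}
$$

Every lower call can be answered from one product $Xv$.

Let $\partial$ be the symmetric matrix of operators $\partial_{ij}:=\frac12(1+\delta_{ij})\,\partial/\partial X_{ij}$. In analogy with Rodrigues' formula, define the polynomial

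$$
Q(X):=(-1)^n\det(\partial)\,\det(I-X^2). \tag{5}
$$

Let $\mathbb P_+$ and $\mathbb P_-$ be the laws on $\Omega$ whose densities are proportional to the positive and negative parts of $Q$.

**Theorem 2 (Failure below the threshold).** *Let $1\le K\le d/2$.*

*(i) The transcript of any $K$ adaptive products with $X$ has the same law under $\mathbb P_+$ and $\mathbb P_-$.*

*(ii) The minimizers of Equation (4) satisfy*

$$
\big|\mathbb E_+\|y^\star\|^2-\mathbb E_-\|y^\star\|^2\big|\ \ge\ \frac{r^2(1-\rho^2)^{9/2}}{3(\zeta+1)}\cdot\frac{\rho^{2K}}{\sqrt K}.
$$

*(iii) There is a context-independent upper loss with $d_x=1$ such that both populations satisfy Assumption 1, and every $K$-call method has $\mathbb E|\nabla F(\widehat x)|^2\ge c\rho^{4K}/K$ on at least one of them.*

The proof is in Appendix A. The reason for part (i) is that $K$ products leave a diagonal block of size $K+1$ unobserved. Since $K+1>n/2$, every term of $\det(\partial)$ differentiates in some entry of that block. Thus $Q$ averages to zero over the unobserved entries.

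## 4 RANDOM-PROBE SINGLE-LOOP METHODS

We call a method *single-loop* if all points $(x,y)$ at which a context is evaluated are fixed before that context is drawn. These points may depend on everything observed earlier.

### 4.1 Reweighting Principle

Fix $x$ and $\xi$, suppress them from the notation, and put $g(y):=\nabla_2G_\xi(x,y)$. By strong convexity, $g$ is a diffeomorphism of $\mathbb R^d$ with Jacobian $H$, and $\|g(y)\|\ge\mu\|y-y^\star\|$.

Fix a smooth probability density $k$ supported in the unit ball. For $h\in(0,1]$, let $k_h(w):=(\mu h)^{-d}k(w/(\mu h))$. The substitution $w=g(y)$ shows that

$$
\pi_h(y):=k_h(g(y))\det H(y)\quad\text{is a probability density supported in }\{\|y-y^\star\|\le h\}. \tag{6}
$$

Writing $\operatorname{adj}H=(\det H)H^{-1}$, we obtain

$$
\int k_h(g)\big[(\det H)\nabla_1f-A(\operatorname{adj}H)\nabla_2f\big]\,dy=\int\pi_h\psi\,dy=\psi(y^\star)+O(h). \tag{7}
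$$

The left side can be estimated at a random point chosen independently of the context. One lower call gives $g$, which leaves $K-1$ products for $\det H$ and $\operatorname{adj}H$. Both quantities enter linearly, so their estimates need only be accurate in expectation.

**Lemma 3 (Exact module).** *For symmetric $H$ with $\|H\|\le L$, there is an estimator $\widehat C$ that uses $\lfloor d/2\rfloor$ nonadaptive products and satisfies $\mathbb E\widehat C=\operatorname{adj}H$ and $\|\widehat C\|\le C_d$.*

**Lemma 4 (Gaussian module).** *There is a constant $C_0=C_0(\mu,L)$ with the following property. Suppose $K\le d$ and $\eta:=C_0dK\rho^{2K}\le1/2$. For $\mu I\preceq H\preceq LI$, there are estimators $(\widehat D,\widehat C)$ that together use $K-1$ products, have second moments at most $C_d$, and satisfy*

$$
\Big|\frac{\mathbb E\widehat D}{\det H}-1\Big|+\Big\|\frac{\mathbb E\widehat C}{\det H}-H^{-1}\Big\|\le C\eta .
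$$

Both modules are constructed in Appendix B. In each, the symmetry of $H$ lets one product supply two polynomial degrees.

### 4.2 The RPSL Algorithm

Let $Y$ be uniform on the ball $\mathbb B$ of radius $R+2$ about the origin, and let $V$ be the volume of $\mathbb B$. For $K\le d/2$, apply Lemma 4 to $H(Y)$ and set

$$
v:=V\,k_h(g(Y))\big[\widehat D\,\nabla_1f(Y)-A(Y)\widehat C\,\nabla_2f(Y)\big]. \tag{8}
$$

For $K>d/2$, Lemma 3 supplies only the adjugate. Estimating the determinant in the same way would cost an extra call when $d$ is odd, so we eliminate it by integration by parts. Define

$$
\Lambda_h(w):=\int_{-\infty}^{w_1}k_h(t,w_2,\dots,w_d)\,dt,\qquad \varphi(y):=\min\{1,(R+1-\|y\|)_+\}\,\nabla_1f(y).
$$

Draw $U$ uniformly from the unit sphere, independently of all other choices, and set

$$
\widehat J:=\frac d{2h}\big[\varphi(Y+hU)-\varphi(Y-hU)\big]U^\top,
$$

$$
v:=-V\big[\Lambda_h(g(Y))\,\widehat J\,\widehat Ce_1+k_h(g(Y))\,A(Y)\widehat C\,\nabla_2f(Y)\big]. \tag{9}
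$$

**Algorithm 1** RPSL

> **Input:** budget $K$, bandwidth $h$, horizon $T$, stepsize $\alpha$, and $x_0=0$
>
> **for** $t=0,\dots,T-1$ **do**
> 1. Draw $Y$, $U$, and a fresh context $\xi_t$.
> 2. At $(x_t,Y)$, query one lower gradient and at most $K-1$ Hessian–vector products.
> 3. Form $v_t$ by Equation (9) if $K>d/2$, and by Equation (8) otherwise.
> 4. Set $x_{t+1}=x_t-\alpha v_t$ and discard $\xi_t$.
>
> **Output:** $\widehat x_T\sim\mathrm{Unif}\{x_0,\dots,x_{T-1}\}$

An iteration also uses at most three upper gradients and one mixed product. No lower or auxiliary state is carried forward.

## 5 CONVERGENCE AND COMPLEXITY

### 5.1 Convergence and Oracle Complexity of RPSL

**Theorem 5 (Convergence with a fixed budget).** *Suppose Assumption 1 holds. If $K>d/2$, set $\eta:=0$. Otherwise set $\eta:=C_0dK\rho^{2K}$ and suppose $\eta\le1/2$. For $h\in(0,1]$ and $\alpha=h^{d/2}/\sqrt T$,*

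$$
\mathbb E\|\nabla F(\widehat x_T)\|^2\le C(h+\eta)^2+\frac{C_d}{\sqrt{h^dT}} . \tag{10}
$$

*In particular, for $K>d/2$ and $\epsilon\in(0,1]$, taking $h=c\epsilon$ gives $\mathbb E\|\nabla F(\widehat x_T)\|^2\le\epsilon^2$ with $C_d\,\epsilon^{-d-4}$ oracle calls.*

Letting $T\to\infty$ and then $h\to0$ gives the upper bounds in Theorem 1. When $\eta>1/2$, the upper bound in Equation (3) already follows from $\|\nabla F\|\le C$.

The threshold can also be stated without reference to algorithms.

**Corollary 6 (Law of a random minimizer).** *Consider random functions $G$ on $\mathbb R^d$ that satisfy Assumption 1(ii) and have minimizers of norm at most $R$. The laws of $(\nabla G(y_1),\dots,\nabla G(y_K))$, over all deterministic $y_1,\dots,y_K$, determine the law of $\operatorname{argmin}G$ throughout this class if and only if $K>d/2$.*

### 5.2 The Cost of a Single Loop

The dependence on $d$ in the exponent of Theorem 5 is necessary for single-loop methods, whatever their budget per context.

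**Theorem 7 (Single-loop lower bound).** *Let $\epsilon\le c$. Suppose a single-loop method evaluates at most $N$ context–point pairs and achieves $\mathbb E\|\nabla F(\widehat x)\|^2\le\epsilon^2$ on every instance satisfying Assumption 1. Then $N\ge\frac12(c/\epsilon)^d$.*

The results of this section are proved in Appendix C.

## 6 EXAMPLES

**The structural-bias example.** The counterexample of Anonymous (2026) has $d=1$ and $A_\xi=0$. Here $\widehat C=1$, and as $h\to0$ Equation (9) tends almost surely to $v=-V\,\mathbf 1\{g(Y)>0\}\,\varphi'(Y)$. Given the context, its mean is

$$
-\int_{y^\star}^\infty\varphi'(y)\,dy=\nabla_1f_\xi(x,y^\star).
$$

Thus the sign of one lower gradient per context removes the bias in that example. By Theorem 1, one lower call is insufficient for general problems as soon as $d\ge2$.

**Common budgets.** A SOBA iteration evaluated on one context makes two lower calls. Some method with this budget converges on all instances exactly when $d\le3$. The RCSL-GA benchmarks use ten lower and ten auxiliary steps per correction. Even with exact oracles, no method with those twenty calls converges on all instances once $d\ge40$.

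## 7 CONCLUSION

With exact conditional oracles, a fixed budget per context removes structural bias precisely when it exceeds half the lower dimension. Below that threshold, the optimal bias is $\rho^{2K}$ up to factors polynomial in $K$ and $d$. Three questions remain: whether the factor $d$ in Equation (3) is needed, what the exact single-loop exponent is, and how quickly the cost falls as adaptive calls are added above the threshold. Our upper bounds do not cover conditional noise in the lower gradients.

## A PROOFS FOR THE STRUCTURAL-BIAS RESULTS

Write $\mathcal D:=\det(\partial)$, $w(X):=\det(I-X^2)$, and $Z_s:=\int_\Omega w^s\,dX$, where $dX=\prod_{i\le j}dX_{ij}$. The objects $\mathcal D$, $w$, $\Omega$, and $dX$ are invariant under orthogonal conjugation. Put $\beta_j(s):=\prod_{i=0}^{j-1}(s+i/2)$. We use three published identities.

**Symmetric Cayley identity** (Caracciolo et al., 2013, Theorem 2.2). For index sets $\mathcal I,\mathcal J$ of size $j$, let $\varepsilon_{\mathcal{IJ}}:=(-1)^{\sum\mathcal I+\sum\mathcal J}$. Then

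$$
\det(\partial_{\mathcal{IJ}})(\det X)^s=\beta_j(s)(\det X)^{s-1}\varepsilon_{\mathcal{IJ}}\det X_{\mathcal I^c\mathcal J^c}. \tag{11}
$$

**Matrix beta integral** (Muirhead, 1982, Section 3.3). With $\Gamma_n(s):=\pi^{n(n-1)/4}\prod_{i=0}^{n-1}\Gamma(s-i/2)$,

$$
\int_{0\prec B\prec I}(\det B)^s\det(I-B)^s\,dB=\frac{\Gamma_n(s+\frac{n+1}2)^2}{\Gamma_n(2s+n+1)}\qquad(s\ge0). \tag{12}
$$

**Aomoto's formula** (Aomoto, 1987; a special case). Let $(t_1,\dots,t_n)\in(-1,1)^n$ have density proportional to $\prod_i(1-t_i^2)\prod_{i<j}|t_i-t_j|$. Then $\mathbb E\prod_i(t-t_i)$ is the monic Jacobi polynomial of degree $n$ with parameters $(3,3)$.

### A.1 Proof of Theorem 2(i)

*Proof. Step 1: the polynomial.* Expanding the determinant of a sum gives the product rule

$$
\mathcal D(pq)=\sum_{|\mathcal I|=|\mathcal J|}\varepsilon_{\mathcal{IJ}}\,\big[\det(\partial_{\mathcal{IJ}})p\big]\big[\det(\partial_{\mathcal I^c\mathcal J^c})q\big].
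$$

Take $p=\det(I+X)^s$ and $q=\det(I-X)^s$. By Equation (11), $(-1)^n\mathcal Dw^s=w^{s-1}Q_s$ on $\Omega$, where

$$
Q_s(X):=\sum_{j=0}^n(-1)^j\beta_j(s)\beta_{n-j}(s)\sum_{|\mathcal I|=|\mathcal J|=j}\varepsilon_{\mathcal{IJ}}\det(I-X)_{\mathcal{IJ}}\det(I+X)_{\mathcal I^c\mathcal J^c}.
$$

This is a polynomial in $(s,X)$ of degree at most $n$ in $X$, and $Q_1=Q$. Laplace expansion and Vandermonde's identity show that its part of degree $n$ is

$$
\sum_{j=0}^n\binom nj\beta_j(s)\beta_{n-j}(s)\,\det X=\beta_n(2s)\det X. \tag{13}
$$

*Step 2: two integral identities.* For real $s>n$, the function $w^s\mathbf 1_\Omega$ is $C^n$ with compact support. For $\phi$ smooth near $\overline\Omega$, integration by parts gives

$$
\int_\Omega w^{s-1}Q_s\,\phi\,dX=\int_\Omega w^s\,\mathcal D\phi\,dX. \tag{14}
$$

Call a nonempty affine space $\mathcal A=\{X:Xv_i=a_i,\ i\le K\}$ a *fiber* when $v_1,\dots,v_K$ are orthonormal. We claim that

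$$
\int_{\mathcal A\cap\Omega}w^{s-1}Q_s=0 \tag{15}
$$

with respect to Lebesgue measure on $\mathcal A$.

By orthogonal invariance, take $v_i=e_i$. The free coordinates on $\mathcal A$ are then $X_{ij}$ with $i,j>K$. No permutation maps all of the last $K+1$ indices into the first $K$. Hence every monomial of $\mathcal D$ contains some $\partial_{ij}$ with $i,j>K$. Each term of $\mathcal D(w^s\mathbf 1_\Omega)$ is therefore a derivative along $\mathcal A$ of a compactly supported $C^1$ function, and integrates to zero.

Since $0<w\le1$ on $\Omega$, the integrals in Equations (14) and (15) are analytic for $\operatorname{Re}s>1$ and continuous as $s\downarrow1$. Both identities thus hold at $s=1$. Taking $\phi=1$ gives $\int_\Omega Q=0$, and $Q\ne0$ by Equation (13). With $\|Q\|_1:=\int_\Omega|Q|$, it follows that

$$
d\mathbb P_+-d\mathbb P_-=\frac{2Q\,\mathbf 1_\Omega}{\|Q\|_1}\,dX. \tag{16}
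$$

*Step 3: adaptive products.* We use successive compression, as in Braverman et al. (2020). Fix the strategy's randomness. After orthogonalizing its queries and adding queries if needed, we may assume it makes exactly $K$ orthonormal queries.

Complete $v_1$ to an orthonormal basis by Gram–Schmidt. In this basis, let $\tau_1$ be the first column of $X$ and let $X^{(1)}$ be the complementary diagonal block. Then $dX=d\tau_1\,dX^{(1)}$. For fixed $\tau_1$, the query $v_2\perp v_1$ is determined, so the same decomposition applies to $X^{(1)}$.

After $K$ steps, $dX=d\tau\,dX^{(K)}$ with $\tau=(\tau_1,\dots,\tau_K)$. Here $\tau$ determines the transcript, and for fixed $\tau$ the block $X^{(K)}$ parametrizes a fiber. By Fubini's theorem and Equation (15), every bounded measurable function of $\tau$ integrates to zero against $Q\mathbf 1_\Omega$. Equation (16) completes the proof. □

### A.2 Proof of Theorem 2(ii)

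*Proof.* Put $\ell:=2K=n-1$. Let $X'$ be the leading $\ell\times\ell$ block of $X$, let $b:=(X_{in})_{i\le\ell}$, and set $N:=\zeta I+X'$. Then $y^\star=(-rN^{-1}b,0)$, so

$$
\|y^\star\|^2=r^2S(X),\qquad S(X):=b^\top N^{-2}b.
$$

Let $\mathbb E_w$ denote expectation under the density $w/Z_1$ on $\Omega$. Equations (14) and (16) give

$$
\mathbb E_+S-\mathbb E_-S=\frac{2Z_1}{\|Q\|_1}\,\mathbb E_w[\mathcal DS]. \tag{17}
$$

*Step 1: the normalizing constant.* The operator $\mathcal D$ annihilates polynomials of degree below $n$. Equations (11) and (13) therefore give

$$
\mathcal DQ=\beta_n(2)\beta_n(1)=\frac{((n+1)!)^2(n+2)(n+3)}{6\cdot4^n}.
$$

By Equation (14), $\int_\Omega Q^2=Z_1\,\mathcal DQ$. Next, substitute $X=2B-I$ in $Z_0$ and $Z_1$. Equation (12) and $\binom{2m}m\le4^m/\sqrt{\pi m}$ give

$$
\frac{Z_0}{Z_1}=\frac{\binom{2n+2}{n+1}\binom{2n+4}{n+2}}{4^n(n+3)(n+4)}\le\frac{64\cdot4^n}{\pi(n+1)(n+3)(n+4)}.
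$$

Since $64/(6\pi)<4$, Cauchy–Schwarz yields

$$
\|Q\|_1\le\sqrt{Z_0Z_1\,\mathcal DQ}\le\frac{2Z_1(n+1)!}{\sqrt{n+1}}. \tag{18}
$$

*Step 2: the derivative of $S$.* Let $\partial'$ be the leading $\ell\times\ell$ block of $\partial$. Expansion along the last row and column gives

$$
\mathcal D=\partial_{nn}\det\partial'-\sum_{i,j\le\ell}(\operatorname{adj}\partial')_{ij}\,\partial_{in}\partial_{jn}.
$$

The function $S$ does not depend on $X_{nn}$, and $\partial_{in}=\frac12\partial/\partial b_i$. Hence $\mathcal DS=-\frac12\sum_{i,j}(\operatorname{adj}\partial')_{ij}(N^{-2})_{ij}$.

We have $(N^{-1})_{ij}=\partial_{ij}\log\det N$ and $\sum_{i,j}(\operatorname{adj}\partial')_{ij}\partial_{ij}=\ell\det\partial'$. Differentiating Equation (11) in $s$ at $s=0$ gives

$$
\sum_{i,j}(\operatorname{adj}\partial')_{ij}(N^{-1})_{ij}=\ell\,\det(\partial')\log\det N=\frac{\ell!\,2^{1-\ell}}{\det N}.
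$$

Apply $-d/d\zeta$ to both sides and use $N\preceq(\zeta+1)I$. This gives

$$
-\mathcal DS=\frac{\ell!}{2^\ell}\cdot\frac{\operatorname{tr}N^{-1}}{\det N}\ge\frac{\ell!\,\ell}{2^\ell(\zeta+1)\det N}. \tag{19}
$$

*Step 3: the mean determinant.* Under $\mathbb E_w$, the eigenvalues of $-X$ have the density in Aomoto's formula. Thus $p(t):=\mathbb E_w\det(tI+X)$ is the monic Jacobi polynomial with parameters $(3,3)$. The derivative of $\det(tI+X)$ is the sum of its $n$ principal minors of order $\ell$, and these have equal means. So $\mathbb E_w\det N=p'(\zeta)/n$.

The polynomial $p'/n$ is the monic Jacobi polynomial of degree $\ell$ with parameters $(4,4)$, which is the monic Gegenbauer polynomial of index $9/2$. Write $(1-t)^{-9/2}=\sum_j\gamma_jt^j$ and note that $\gamma_j$ is increasing. The standard expansion of Gegenbauer polynomials (Szegő, 1975, Sections 4.7 and 4.9) gives

$$
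\mathbb E_w\det N=(2\rho)^{-\ell}\sum_{j=0}^\ell\frac{\gamma_j\gamma_{\ell-j}}{\gamma_\ell}\rho^{2j}\le(2\rho)^{-\ell}(1-\rho^2)^{-9/2}. \tag{20}
$$

By Jensen's inequality, $\mathbb E_w[1/\det N]\ge1/\mathbb E_w\det N$. Combining Equations (17)–(20),

$$
|\mathbb E_+S-\mathbb E_-S|\ge\frac{\ell}{(\ell+1)\sqrt{\ell+2}}\cdot\frac{(1-\rho^2)^{9/2}}{\zeta+1}\,\rho^{\ell}.
$$

For $\ell=2K\ge2$, the first factor is at least $1/(3\sqrt K)$. □

### A.3 Proof of Theorem 2(iii)

*Proof. Step 1: the instances.* The Hessian of Equation (4) has spectrum in $[\mu,L]$. Since $\|b\|\le1$, we have $\|y^\star\|\le r/(\zeta-1)=R$.

Fix a smooth compactly supported function $\theta$ with $\theta(t)=t$ on $[0,1]$. Write $\mathbb E_\pm\|y^\star\|^2/R^2=m\pm\delta$. Then $m\in[0,1]$, and part (ii) gives $cK^{-1/2}\rho^{2K}\le|\delta|\le1/2$. Borrowing the trigonometric form of the example of Anonymous (2026), let

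$$
f(x,y):=a\Big[1-\cos x+\big(\theta(\|y\|^2/R^2)-m\big)\sin x\Big].
$$

For a sufficiently small $a=a(M,R,\Delta)>0$, both instances satisfy Assumption 1. Their objectives are $F_\pm(x)=a(1-\cos x\pm\delta\sin x)$. For every $x$,

$$
|F_+'(x)|^2+|F_-'(x)|^2=2a^2(\sin^2x+\delta^2\cos^2x)\ge2a^2\delta^2. \tag{21}
$$

*Step 2: equal output laws.* The unrestricted oracles give the same answers for every context in both instances. Fix the method's randomness, an integer $j$, and a Borel set $E$. Consider the event that the method stops after drawing at most $j$ contexts and outputs a point of $E$.

Fix all of $X_1,\dots,X_j$ except $X_i$. The event is then determined by at most $K$ adaptive products with $X_i$. By part (i), switching the law of $X_i$ from $\mathbb P_+$ to $\mathbb P_-$ preserves its probability. Switch the contexts one at a time and let $j\to\infty$. The output has the same law on both instances, so taking expectations in Equation (21) proves the claim. □

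## B DETERMINANT MODULES

### B.1 Proof of Lemma 3

*Proof.* For $d=1$, take $\widehat C=1$. Otherwise put $m:=\lfloor d/2\rfloor$ and $j:=d-1\le2m$.

Every entry of a symmetric $H$ is a linear combination of quadratic forms $u^\top Hu$. Every entry of $\operatorname{adj}H$ is therefore a linear combination of products $t_1\cdots t_j$, where $t_i:=(-1)^{i-1}u_i^\top Hu_i$ for fixed vectors $u_i$. The polarization identity reads

$$
t_1\cdots t_j=\frac1{j!}\sum_{s\in\{0,1\}^j}(-1)^{j-|s|}\Big(\sum_is_it_i\Big)^j .
$$

Put $\tilde u_i:=s_iu_i$ for $i\le j$, and $\tilde u_i:=0$ for $j<i\le2m$. By the symmetry of $H$,

$$
\sum_is_it_i=\sum_{l=1}^m(\tilde u_{2l-1}-\tilde u_{2l})^\top H(\tilde u_{2l-1}+\tilde u_{2l}).
$$

Hence there are an integer $P$, matrices $B_i$, and vectors $u_{il},u'_{il}$, all depending only on $d$, such that

$$
\operatorname{adj}H=\sum_{i=1}^{P}B_i\Big(\sum_{l=1}^m\langle u'_{il},Hu_{il}\rangle\Big)^{d-1}. \tag{22}
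$$

Draw $i$ uniformly, query $Hu_{i1},\dots,Hu_{im}$, and return $P$ times the $i$-th summand. □

### B.2 Proof of Lemma 4

*Proof. Step 1: polynomial approximation.* Parametrize $[\mu,L]$ by $t=\frac{L-\mu}2(\zeta-\cos\vartheta)$. The Poisson kernel gives

$$
\frac1{\zeta-\cos\vartheta}=\frac{2\rho}{1-\rho^2}\Big(1+2\sum_{j\ge1}\rho^j\cos j\vartheta\Big).
$$

Differentiate once and twice in $\zeta$. The $j$-th Chebyshev coefficients of $t^{-2}$ and $t^{-3}$ are then bounded by $C(1+j)\rho^j$ and $C(1+j)^2\rho^j$, respectively. Truncating at degree $2K-2$ gives polynomials $q(t)=\sum q_jt^j$ and $p(t)=\sum p_jt^j$ with errors at most $CK\rho^{2K}$ and $CK^2\rho^{2K}$. Since $K\le d$, a large enough $C_0$ ensures

$$
|t^2q(t)-1|\le\eta/d,\qquad|t^3p(t)-1|\le\eta\qquad(\mu\le t\le L). \tag{23}
$$

*Step 2: the estimators.* Draw $z_0\sim\mathcal N(0,4L^2I)$ and compute $z_i:=H^iz_0$ for $i\le K-1$. Define

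$$
\widehat D:=(2L)^d\exp\Big(\frac{\|z_0\|^2}{8L^2}-\frac12\sum_jq_j\langle z_{\lfloor j/2\rfloor},z_{\lceil j/2\rceil}\rangle\Big),\qquad \widehat C:=\widehat D\sum_jp_j\,z_{\lfloor j/2\rfloor}z_{\lceil j/2\rceil}^\top .
$$

The sum in the exponent equals $z_0^\top q(H)z_0$. By Equation (23), $q(H)\succeq I/(2L^2)$, so $0<\widehat D\le(2L)^d$. Both second moments are thus at most $C_d$.

*Step 3: the means.* The density of $z_0$ multiplied by $\widehat D$ is $(2\pi)^{-d/2}\exp(-\frac12z_0^\top q(H)z_0)$. Gaussian integration gives

$$
\mathbb E\widehat D=(\det q(H))^{-1/2},\qquad \mathbb E\widehat C=(\mathbb E\widehat D)\,p(H)q(H)^{-1}.
$$

Let $\lambda_i$ be the eigenvalues of $H$. Then $\mathbb E\widehat D/\det H=\prod_i(\lambda_i^2q(\lambda_i))^{-1/2}$. By Equation (23), its logarithm has absolute value at most $\eta$. The same equation gives $|p(t)/q(t)-1/t|\le4\eta/\mu$ on $[\mu,L]$. These two bounds prove the lemma. □

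## C CONVERGENCE PROOFS

### C.1 Proof of Theorem 5

*Proof.* Fix $x$ and $\xi$ in Steps 1–3.

*Step 1: bias for $K\le d/2$.* The support of $\pi_h$ lies in $\mathbb B$. Conditioning on $Y$ in Equation (8) gives

$$
\mathbb Ev=\int\pi_h\Big[\frac{\mathbb E\widehat D}{\det H}\nabla_1f-A\frac{\mathbb E\widehat C}{\det H}\nabla_2f\Big]dy.
$$

By Lemma 4, the bracket is within $C\eta$ of $\psi(y)$. Equation (6) and the Lipschitz bound on $\psi$ give $\|\mathbb Ev-\psi(y^\star)\|\le C(h+\eta)$.

*Step 2: bias for $K>d/2$.* For a smooth map $g$ with Jacobian $H$, the columns of $\operatorname{adj}H$ are divergence-free. This is Piola's identity (Evans, 2010, Section 8.1.4). Consequently,

$$
\operatorname{div}\big(\Lambda_h(g)(\operatorname{adj}H)e_1\big)=\nabla\Lambda_h(g)^\top H(\operatorname{adj}H)e_1=k_h(g)\det H=\pi_h .
$$

For every compactly supported $C^1$ map $\phi$ with Jacobian $J_\phi$, it follows that

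$$
\int\pi_h\,\phi\,dy=-\int\Lambda_h(g)\,J_\phi\,(\operatorname{adj}H)e_1\,dy. \tag{24}
$$

This identity involves only $g$ and its first derivatives. It therefore extends to our $C^1$ map $g$ by mollification.

The map $\varphi$ is $2M$-Lipschitz, and $\varphi(y^\star)=\nabla_1f(y^\star)$. Let $\varphi_h$ be its average over balls of radius $h$. Then $\varphi_h$ is $C^1$, is supported in $\mathbb B$, and is uniformly within $2Mh$ of $\varphi$. The divergence theorem gives $\mathbb E[\widehat J\mid Y]=J_{\varphi_h}(Y)$, as in Flaxman et al. (2005).

Given $Y$, the estimators $\widehat J$ and $\widehat C$ are independent. Lemma 3 and Equation (24) yield

$$
\mathbb Ev=\int\pi_h\big[\varphi_h-AH^{-1}\nabla_2f\big]dy.
$$

By Equation (6), this is within $Ch$ of $\psi(y^\star)$. The estimator uses $1+\lfloor d/2\rfloor\le K$ lower calls.

*Step 3: second moments.* Substituting $w=g(y)$ and using $\det H\ge\mu^d$ gives $\int k_h(g)^2\,dy\le C_dh^{-d}$.

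The function $\Lambda_h$ is at most $C_dh^{1-d}$ and vanishes unless $\|(w_2,\dots,w_d)\|\le\mu h$. Also $\|g\|\le L(2R+2)$ on $\mathbb B$. The same substitution gives $\int_{\mathbb B}\Lambda_h(g)^2\,dy\le C_dh^{1-d}$. Since $\|\widehat J\|\le2Md$, both estimators satisfy $\mathbb E\|v\|^2\le C_dh^{-d}$.

*Step 4: descent.* Average over $\xi_t$ and use Equation (2). Then $\mathbb E[v_t\mid x_t]=\nabla F(x_t)+e_t$ with $\|e_t\|\le C(h+\eta)$. Smoothness of $F$ and Young's inequality give

$$
\mathbb E[F(x_{t+1})\mid x_t]\le F(x_t)-\frac\alpha2\|\nabla F(x_t)\|^2+\frac\alpha2\|e_t\|^2+C_d\alpha^2h^{-d}.
$$

Summing over $t$ yields

$$
\mathbb E\|\nabla F(\widehat x_T)\|^2\le\frac{2\Delta}{\alpha T}+C(h+\eta)^2+C_d\alpha h^{-d}.
$$

The choice $\alpha=h^{d/2}/\sqrt T$ gives Equation (10). □

### C.2 Proof of Corollary 6

*Proof.* For $K\le d/2$, parts (i) and (ii) of Theorem 2 give a counterexample.

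Let $K>d/2$ and $m=\lfloor d/2\rfloor$. By taking limits of difference quotients, the given laws determine the law of $(g(y),H(y)u_1,\dots,H(y)u_m)$ for all $y,u_1,\dots,u_m$. By Equation (22), they determine $\mathbb E[\Lambda_h(g(y))\operatorname{adj}H(y)]$. By Equation (24), they then determine $\mathbb E\int\pi_h\phi\,dy$ for every compactly supported $C^1$ function $\phi$. As $h\to0$, this tends to $\mathbb E\phi(y^\star)$, and these values determine the law of $y^\star$. □

### C.3 Proof of Theorem 7

*Proof.* Let $\xi$ be uniform on the ball of radius $R$, and let $G_\xi(y)=\frac\mu2\|y-\xi\|^2$. Fix a smooth function $\theta$ with $\theta(0)=1$ that vanishes on $[1,\infty)$. For $s\in(0,1]$, define

$$
f^\pm_\xi(x,y):=a\Big[\sqrt{1+x^2}\pm s^2\arctan(x/s)\,\theta\big(\|y-\xi\|^2/s^2\big)\Big].
$$

For a sufficiently small $a=a(M,\Delta)>0$, both instances satisfy Assumption 1 for every $s$. Considering $|x|\le s$ and $|x|>s$ separately shows that

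$$
|F_+'(x)|^2+|F_-'(x)|^2=2a^2\Big[\frac{x^2}{1+x^2}+\frac{s^2}{(1+x^2/s^2)^2}\Big]\ge\frac{a^2s^2}2 .
$$

Run the method on both instances with the same contexts and randomness. The runs agree until some context $\xi$ is evaluated at a point with $\|y-\xi\|<s$. Each evaluation point is fixed before its context is drawn, so this happens with probability at most $N(s/R)^d$.

If $N(s/R)^d\le1/2$, the two outputs agree with probability at least $1/2$. One of the instances then has $\mathbb E|F'(\widehat x)|^2\ge a^2s^2/8$. For $\epsilon\le a/3$, the choice $s=3\epsilon/a$ makes this larger than $\epsilon^2$. Therefore $N>\frac12\big(aR/(3\epsilon)\big)^d$. □
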